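# Heavy-Tailed Mean Estimation at the Exact Gaussian Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

In heavy-tailed mean estimation, we observe $n$ independent vectors in $\mathbb R^d$ with bounded covariance, and we seek the smallest error that can be guaranteed with probability $1-\delta$. When $d$ and $\log(1/\delta)$ are comparable, the optimal constant is unknown, and the usual target $\sqrt{d/n}+\sqrt{2\log(1/\delta)/n}$ is loose even for Gaussian data. In this paper, we describe the means compatible with the sample by a *feasible set* and output its minimax center. We prove that the squared error of the resulting estimator has exponential moments no larger than the Gaussian ones, over an explicit range of the exponent. As a consequence, the minimax error is asymptotically the *exact* Gaussian quantile whenever $\log(1/\delta)\le d/22$. At every positive ratio $\log(1/\delta)/d$, it is strictly below the usual target and within a factor $\sqrt{7/6}$ of the Gaussian quantile. Finally, we show that independence is essential: for martingale data, the Gaussian quantile is unattainable at every positive ratio.

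## 1 Introduction

Heavy-tailed mean estimation is the problem of estimating an expectation with high confidence when only second moments are assumed [1]. Write $L=\log(1/\delta)$ and suppose that the covariance is at most the identity. For Gaussian data, the error of the sample mean is at most
$$R_C=\sqrt{d/n}+\sqrt{2L/n}$$
with probability $1-\delta$. Suitable estimators attain a constant multiple of $R_C$ for all distributions [2, 3, 4].

However, the *optimal constant* is known only in special cases. It equals one for $d=1$ [1, 5] and for $d\gg L^2$ [6]. In general, the best bound is $\sqrt{2d/(d+1)}\,R_C$, obtained from [7] and Jung's theorem. Gupta, Hopkins and Price [8] improve it by a small constant factor when $L\gg d$.

The same authors single out a third regime, $d\asymp L$, which they leave unanalyzed. It presents two difficulties. First, $R_C$ is the wrong target: the Gaussian error is a $\chi^2$ quantile, which $R_C$ exceeds by a constant factor. Second, it is unclear whether Gaussian data are the hardest case at all.

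In this paper, we approach this regime with an estimator that can be phrased in terms from reward learning. Lazzati and Metelli [9] represent partial information by a feasible set, output the point with the smallest worst-case loss over it, and judge the information by the value of this minimax problem. For our feasible set, this value can be bounded directly, without passing through its diameter.

**Contributions.**

- We give a convexity condition that controls the radius of a feasible set of means (Sections 3 and 4).
- We present an estimator, Rob-Mean, with Gaussian exponential moments. It determines the minimax error for $L\le d/22$, and it is within $8.1\%$ of optimal at all ratios $L/d$ (Section 5).
- We prove that martingale data are strictly harder than Gaussian data throughout the regime $d\asymp L$ (Section 5.3).
- We compare the resulting constants with earlier ones (Section 6).

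Appendix A discusses further related work, and Appendix B contains the proofs.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The vector $G$ is standard Gaussian in $\mathbb R^d$. For $M\succ0$, we set
$$\mathrm{kl}(M)=\mathrm{KL}\big(N(0,M)\,\|\,N(0,I)\big)=\tfrac12(\operatorname{tr}M-d-\log\det M).$$
This function is convex and vanishes at $I$.

**Mean estimation.** We observe i.i.d. vectors $X_1,\dots,X_n$ with mean $\mu$ and *second-moment matrix* $\Sigma=\mathbb E X_1X_1^\top$. The *minimax radius* $R^\star=R^\star(n,d,\delta)$ is the infimum of the $R$ for which some estimator satisfies $\mathbb P(|\hat\mu-\mu|>R)\le\delta$ for every distribution with *covariance* at most $I$. Throughout, $\delta\le1/2$.

**The Gaussian quantile.** Define $R_G$ by $\mathbb P(|G|>\sqrt n\,R_G)=\delta$. The sample mean is minimax for Gaussian data, so $R^\star\ge R_G$. For $\kappa\ge0$, let $y(\kappa)\ge1$ solve
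$$y-1-\log y=2\kappa .$$
If $d\to\infty$ and $L/d\to\kappa<\infty$, Cramér's theorem gives $nR_G^2/d\to y(\kappa)$, whereas $nR_C^2/d\to(1+\sqrt{2\kappa})^2$. If $L/d\to\infty$, then $nR_G^2/(2L)\to1$.

## 3 A Feasible Set for the Mean

Following [9], we separate what the data tell us from what we want to do with it. Fix $\lambda>0$ and rescale:
$$x_i=\sqrt{\lambda/n}\,X_i,\qquad \theta=\sqrt{\lambda n}\,\mu=\mathbb E\sum_i x_i .$$

### 3.1 Feedback

The feedback is a function $\mathcal H:\mathbb R^d\to\mathbb R$, computed from the sample, that estimates the linear map $b\mapsto\langle b,\theta\rangle$. The *evidence* against a candidate $\vartheta$ is
$$\mathcal E(\vartheta)=\mathbb E_G\exp\big(\mathcal H(G)-\langle G,\vartheta\rangle\big).$$
If $\mathbb E\,\mathcal E(\theta)\le C$, then by Markov's inequality the *feasible set* $\{\vartheta:\mathcal E(\vartheta)\le C/\delta\}$ contains $\theta$ with probability at least $1-\delta$.

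### 3.2 Application

We must output a point $c\in\mathbb R^d$, and we suffer the loss $\frac12|c-\vartheta|^2$ if the truth is $\vartheta$. For instance, the feedback $\mathcal H(b)=\langle b,\sum_i x_i\rangle$ gives $\log\mathcal E(\vartheta)=\frac12|\sum_ix_i-\vartheta|^2$. Its feasible sets are balls, but under heavy tails $\mathbb E\,\mathcal E(\theta)$ is infinite.

## 4 A Robust Approach

**Existing approaches.** The feasible set of [7] is an intersection of slabs of half-width about $R_C$. An arbitrary feasible point has error up to $2R_C$. The Chebyshev center does better [8], but bounding its error through the diameter costs Jung's factor.

**Our approach.** We state our estimator as a minimax choice, as in [9], for all confidence levels at once, discounting each candidate by the evidence against it:
$$\hat\theta=\operatorname*{arg\,min}_{c\in\mathbb R^d}\ \sup_{\vartheta\in\mathbb R^d}\Big\{\tfrac12|c-\vartheta|^2-\log\mathcal E(\vartheta)\Big\}.\tag{1}$$

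**Quantifying the error.** The value of (1) plays the role of the uninformativeness in [9]. To control it, the feedback need not be linear.

**Proposition 1.** *If $\mathcal H$ is convex and Lipschitz and $\mathcal H(0)\ge0$, then (1) has a unique solution, and*
$$\exp\big(\tfrac12|\hat\theta-\vartheta|^2\big)\le\mathcal E(\vartheta)\qquad\text{for all }\vartheta .$$
*The same inequality holds with any subgradient of $\mathcal H$ at $0$ in place of $\hat\theta$.*

In particular, the feasible set lies in the ball of radius $\sqrt{2\log(C/\delta)}$ around $\hat\theta$. It remains to find convex feedback for which $C$ is as small as in the Gaussian case.

## 5 Rob-Mean: A Robust Estimator of the Mean

### 5.1 Rob-Mean

We use three settings of the parameters $(k,\alpha,\psi)$:

| Setting | $k$ | $\alpha$ | $\psi(x)$ |
|---|---|---|---|
| (a) | $2$ | $1$ | $x/(1+\lvert x\rvert^2)$ |
| (b) | $1$ | $7/6$ | $x$ |
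| (c) | $2$ | $1$ | $x$ |

With $\psi_i=\psi(x_i)$, the feedback is the value of a convex–concave problem over two matrices:
$$\mathcal H(b)=\inf_{M\succ0}\sup_{N\succ0}\Big\{\sum_{i=1}^n\mathbb E_{\chi^2_k}\log\Big(e^{\langle b,\psi_i\rangle-\frac k2\psi_i^\top M\psi_i}+\frac\alpha2\,\psi_i^\top N\psi_i\,\chi^2_k\Big)+k\,\mathrm{kl}(M)-k\,\mathrm{kl}(N)\Big\}.\tag{2}$$
Here $\chi_k^2$ is a chi-squared variable with $k$ degrees of freedom. Rob-Mean solves (1) and returns $\hat\mu=\hat\theta/\sqrt{\lambda n}$. Apart from the sample, its only input is $\lambda$.

Intuitively, $M$ damps large observations, which keeps the evidence integrable. The matrix $N$ restores what the damping removes at $b=0$.

**Proposition 2.** *In each setting and for every sample, $\mathcal H$ is convex and Lipschitz, and $\mathcal H(0)\ge0$.*

### 5.2 Theoretical Analysis

**Theorem 1.** *For all $n,d$ and every distribution with second-moment matrix $\Sigma$, Rob-Mean satisfies*
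$$\mathbb E\exp\Big(\frac{\lambda n}2|\hat\mu-\mu|^2\Big)\le
\begin{cases}
\det(I-\lambda\Sigma)^{-1/2}&\text{in setting (a), if }\lambda\|\Sigma\|\le1/3,\\[2pt]
\det(I-\tfrac76\lambda\Sigma)^{-1/2}&\text{in setting (b), if }\lambda\|\Sigma\|<6/7,\\[2pt]
\det(I-\lambda\Sigma)^{-1}&\text{in setting (c), if }\lambda\|\Sigma\|<1.
\end{cases}$$

The first bound is exactly the value attained by the sample mean on Gaussian data with covariance $\Sigma$. There is no remainder term.

*Proof sketch.* By Propositions 1 and 2, it suffices to bound $\mathbb E\,\mathcal E(\theta)$. The supremum over $N$ contributes a determinant. What remains is a Gaussian integral over $b$, in which we are free to choose $M$. We represent $b$ as the endpoint of a Brownian martingale and build $M$ from its quadratic variation. The exponential in (2) is then controlled by an exponential supermartingale, for every value of the observation simultaneously. Lemma 1 shows that the price $\mathrm{kl}(M)$ is covered by the energy of the representation. ∎

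A first consequence is a heavy-tailed version of the Laurent–Massart inequality [10].

**Corollary 1.** *Suppose that $\|\Sigma\|\le v$ and $\|\Sigma\|_F\le f$. In setting (a), with $\lambda$ depending only on $v,f,\delta$, we have with probability at least $1-\delta$*
$$n|\hat\mu-\mu|^2\le\operatorname{tr}\Sigma+2f\sqrt L+c\,vL,$$
*where $c=2$ if $L\le f^2/(16v^2)$, and $c=6$ otherwise.*

After centering with a small part of the sample, we obtain our result on the minimax radius. Let $\kappa_0=\frac14-\frac12\log\frac32>\frac1{22}$, so that $y(\kappa_0)=3/2$.

**Theorem 2.** *Let $L/n\to0$, $d+L\to\infty$ and $L/d\to\kappa\in[0,\infty]$. Then:*

1. *If $\kappa\le\kappa_0$ or $\kappa=\infty$, then $R^\star/R_G\to1$.*
2. *For every $\kappa$, $\limsup R^\star/R_G\le\sqrt{7/6}$.*
3. *If $0<\kappa<\infty$, then $\limsup R^\star/R_C<1$.*

No relation between $d$ and $n$ is required. Item 1 shows that Gaussian data are least favorable on an interval of ratios, and it extends the range $d\gg L^2$ of [6] to $d\ge22L$. Item 3 shows that $R_C$ is never the minimax radius when $d\asymp L$.

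### 5.3 The Role of Independence

Let $R^\star_{\rm mart}$ be the minimax radius over all sequences with $\mathbb E[X_i\mid X_{<i}]=\mu$ and $\operatorname{Cov}(X_i\mid X_{<i})\preceq I$.

**Theorem 3.** *If $n,d\to\infty$ and $L/d\to\kappa\in(0,\infty)$, then $\liminf R^\star_{\rm mart}/R_G>1$.*

Thus, for $0<\kappa\le\kappa_0$, independent data and martingale data have different minimax constants. No argument that uses only conditional means and covariances can prove item 1 of Theorem 2.

## 6 Numerical Comparison

The table reports limits of $nR^2/d$, rounded. Our bounds are obtained by optimizing (6) in Appendix B.3, and the best setting is shown in parentheses. The last column omits the small unspecified improvement of [8] for large $\kappa$.

| $\kappa=L/d$ | Lower bound $y(\kappa)$ | Rob-Mean | Target $R_C$ | Jung bound [7, 8] |
|---|---|---|---|---|
| 0.04 | 1.455 | 1.455 (a) | 1.646 | 3.291 |
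| 0.25 | 2.358 | 2.716 (a) | 2.914 | 5.828 |
| 1 | 4.505 | 5.256 (b) | 5.828 | 11.66 |
| 5 | 13.61 | 15.88 (b) | 17.32 | 34.65 |
| 50 | 105.7 | 110.0 (c) | 121.0 | 242.0 |

## 7 Conclusion

We built a feasible set of means whose minimax center has Gaussian exponential moments. This determines the minimax radius for $L\le d/22$ and separates independent data from martingale data.

**Limitations and future work.** For independent data and $\kappa_0<\kappa<\infty$, we do not determine the exact constant: a factor of at most $\sqrt{7/6}$ remains. We conjecture that $R^\star/R_G\to1$ there as well. Moreover, choosing $\lambda$ requires $\delta$ and bounds on the second moments, and we have not analyzed the running time.

## A Additional Related Work

**Works on optimal rates.** The rate $R_C$ was attained up to constants in [2], and in polynomial time in [3, 4]. Rates in $\ell_p$ norms are studied in [12]. Our matrix $M$ resembles the dual variable of spectral reweighting methods such as [13], which also give rates up to constants.

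**Works on optimal constants.** The one-dimensional problem is treated in [1, 5] and, through convex duality, in [11]. The closest works are [6, 7, 8], which all measure the error against $R_C$ or its anisotropic version. The use of a Chebyshev center for mean estimation already appears in [8].

**Others.** Writing $e^{|z|^2/2}$ as a Gaussian mixture is classical; see, e.g., [14]. We handle the supremum over $N$ by a PAC-Bayesian argument, as in [7]. Lemma 1 builds on the stochastic representation of entropy due to Föllmer, Boué and Dupuis, and Lehec [15, 16], in the martingale form used in [17]. The scalar inequality in its last step is from [18].

## B Proofs

### B.1 Proof of Theorem 1

Let $\nu$ be $n$ times the law of $x_1$, and define
$$S=\int xx^\top d\nu=\lambda\Sigma,\qquad S_\psi=\int\psi\psi^\top d\nu\preceq S .$$
Note that $\theta=\int x\,d\nu$. By Propositions 1 and 2, the quantity to be bounded is at most $\mathbb E\,\mathcal E(\theta)$.

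Let $a_1,\dots,a_k$ be standard Gaussian vectors, independent of each other and of the sample. For fixed $b$ and $M\succ0$, we have
$$\begin{aligned}
\mathbb E e^{\mathcal H(b)}&\overset{(i)}{\le}e^{k\,\mathrm{kl}(M)}\,\mathbb E\prod_{i=1}^n\Big(e^{\langle b,\psi_i\rangle-\frac k2\psi_i^\top M\psi_i}+\frac\alpha2\sum_{j=1}^k\langle a_j,\psi_i\rangle^2\Big)\\
&\overset{(ii)}{\le}\exp\Big(k\,\mathrm{kl}(M)+\int\big(e^{\langle b,\psi\rangle-\frac k2\psi^\top M\psi}-1\big)d\nu\Big)\ \mathbb E\exp\Big(\frac\alpha2\sum_{j=1}^ka_j^\top S_\psi a_j\Big).
\end{aligned}$$
At (i) we use the Gibbs inequality $\mathbb E_\pi h-\mathrm{KL}(\pi\|\pi_0)\le\log\mathbb E_{\pi_0}e^h$, with $\pi=N(0,N)^{\otimes k}$ and $\pi_0=N(0,I)^{\otimes k}$. At (ii) we condition on the $a_j$ and use independence and $(1+t/n)^n\le e^t$.

The last expectation equals $\det(I-\alpha S_\psi)^{-k/2}$. Optimizing over $M$ and integrating over $b$ gives
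$$\log\mathbb E\,\mathcal E(\theta)\le-\tfrac k2\log\det(I-\alpha S_\psi)+\log\mathbb E e^{F(G)},\tag{3}$$
where
$$F(b)=\inf_{M\succ0}\Big\{k\,\mathrm{kl}(M)+\int\big(e^{\langle b,\psi\rangle-\frac k2\psi^\top M\psi}-1\big)d\nu\Big\}-\langle b,\theta\rangle .$$
The function $F$ is finite and upper semicontinuous, and $F(b)\ge-n-\langle b,\theta\rangle$.

Let $B$ be a standard Brownian motion in $\mathbb R^d$. Call *drift* a process $u$, progressively measurable for the filtration of $B$, with $\mathbb E\int_0^1|u_t|^2dt<\infty$. The Boué–Dupuis formula [15] states that, for bounded Borel $F$,
$$\log\mathbb Ee^{F(G)}=\sup_u\ \Xi(u),\qquad \Xi(u)=\mathbb E\Big[F\Big(B_1+\int_0^1u_t\,dt\Big)-\frac12\int_0^1|u_t|^2dt\Big].$$
By monotone convergence, it extends to $F$ bounded below. Adding a linear function to $F$ amounts to adding a constant to the drift, so the formula applies to our $F$.

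Fix a drift, take $b,\bar b,K$ from Lemma 1 below, and write $t=t(x)=\langle\bar b,x\rangle$. We bound $F(b)$ by choosing a random $M$, and exchange the expectation with $\int d\nu$ by Tonelli's theorem.

**Setting (b).** Choose $M=K$. Since $\mathbb E\langle b,\theta\rangle=\int t\,d\nu$, Lemma 1 gives
$$\Xi(u)\le-\tfrac13|\bar b|^2+\tfrac13\int t^2d\nu=-\tfrac13\bar b^\top(I-S)\bar b\le0 .$$
The claim follows from (3).

**Setting (c).** Choose $M=(K+I)/2$. By convexity, $2\,\mathrm{kl}(M)\le\mathrm{kl}(K)$. Moreover, $e^{-x^\top Mx}\le e^{-x^\top Kx/2}$. Hence $\Xi(u)\le0$ as before, and the claim follows from (3).

**Setting (a).** Let $D=(I-S_\psi)^{-1}$, so that $I\preceq D\preceq\frac32I$. Choose $M=(K+D)/2$, so that $2\,\mathrm{kl}(M)\le\mathrm{kl}(K)+\mathrm{kl}(D)$. Define the following functions of $x$:
$$\omega=\frac1{1+|x|^2},\qquad v=x^\top Dx,\qquad w=\omega^2v=\psi^\top D\psi,\qquad A=e^{-w/2}.$$
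Then
$$\begin{aligned}
\Xi(u)&\overset{(i)}{\le}\mathrm{kl}(D)-\tfrac13|\bar b|^2+\int\Big[A\big(1+\omega t+\tfrac13\omega^2t^2\big)-1-t\Big]d\nu\\
&\overset{(ii)}{\le}\mathrm{kl}(D)+\int\Big[A-1-(1-A\omega)t-\tfrac23t^2\Big]d\nu\\
&\overset{(iii)}{\le}\tfrac12\log\det(I-S_\psi)+\int\Big[\tfrac18w^2+\tfrac38(1-A\omega)^2\Big]d\nu .
\end{aligned}$$
At (i) we apply Lemma 1. At (ii) we use $A\omega^2\le1$ and $\int t^2d\nu\le\frac13|\bar b|^2$. At (iii) we maximize over $t$, and use $A-1+w/2\le w^2/8$ together with
$$\mathrm{kl}(D)=\tfrac12\int w\,d\nu+\tfrac12\log\det(I-S_\psi).$$

We claim that, for every $x$,
$$\tfrac18w^2+\tfrac38(1-A\omega)^2\le\tfrac12(v-w).\tag{4}$$
This is clear for $x=0$. Otherwise, let $r=v/|x|^2\in[1,\frac32]$ and $\eta=1-\omega=\omega|x|^2$. Then
$$w=r\omega\eta\le r\eta,\qquad 0\le1-A\omega\le\eta+\tfrac w2\le\eta\big(1+\tfrac r2\big),\qquad v-w=r\eta^2\,\frac{1+\omega}{\omega}\ge2r\eta^2 .$$
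So (4) follows from $\frac18r^2+\frac38(1+\frac r2)^2\le r$. The left side of this inequality is convex in $r$. It equals $\frac{31}{32}$ at $r=1$ and $\frac{183}{128}$ at $r=\frac32$, which proves (4).

Combining these bounds with (3), we obtain
$$\log\mathbb E\,\mathcal E(\theta)\le-\tfrac12\log\det(I-S_\psi)+\tfrac12\operatorname{tr}\big(D(S-S_\psi)\big)\le-\tfrac12\log\det(I-S).$$
The last step is the tangent inequality at $S_\psi$ for the convex map $S\mapsto-\frac12\log\det(I-S)$. ∎

**Lemma 1 (Embedding).** *Let $u$ be a drift, $b=B_1+\int_0^1u_t\,dt$ and $\bar b=\mathbb Eb$. There is a random matrix $K\succ0$ such that*
$$\mathbb E\,\mathrm{kl}(K)\le\frac12\mathbb E\int_0^1|u_t|^2dt-\frac13|\bar b|^2$$
*and, for every $x\in\mathbb R^d$,*
$$\mathbb E\,e^{\langle b,x\rangle-\frac12x^\top Kx}\le1+\langle\bar b,x\rangle+\tfrac13\langle\bar b,x\rangle^2 .$$

*Proof.* By Itô's representation theorem, $u_t=\mathbb Eu_t+\int_0^t\Theta_{s,t}\,dB_s$ for a square-integrable matrix process $\Theta$. The stochastic Fubini theorem gives
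$$b=\bar b+\int_0^1\Gamma_s\,dB_s,\qquad\Gamma_s=I+\int_s^1\Theta_{s,t}\,dt .$$
By the Cauchy–Schwarz inequality and Itô's isometry,
$$|\bar b|^2+\mathbb E\int_0^1\frac{\|\Gamma_s-I\|_F^2}{1-s}\,ds\le\mathbb E\int_0^1|u_t|^2dt .\tag{5}$$

Let $K_0=\int_0^1\Gamma_s\Gamma_s^\top ds$, and fix a sample path. Let $e$ be a unit eigenvector of $K_0$ with eigenvalue $\sigma$, and put $g_s=\Gamma_s^\top e$, so that $\int_0^1|g_s|^2ds=\sigma$. For every $a>-1$, minimizing a convex quadratic gives
$$\frac{|g_s-e|^2}{1-s}+a|g_s|^2\ge\frac a{1+(1-s)a}.$$
Integrating over $s$ and optimizing over $a$ yields
$$\int_0^1\frac{|g_s-e|^2}{1-s}\,ds\ge\sup_{a>-1}\{\log(1+a)-a\sigma\}=\sigma-1-\log\sigma .$$
Summing over an orthonormal eigenbasis, we see that $2\,\mathrm{kl}(K_0)$ is at most the integral on the left of (5). In particular, $K_0\succ0$ almost surely.

Set $K=K_0+\frac13\bar b\bar b^\top$. The determinant does not decrease, so $\mathrm{kl}(K)\le\mathrm{kl}(K_0)+\frac16|\bar b|^2$. Together with (5), this proves the first claim.

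Next, $\exp(\langle b-\bar b,x\rangle-\frac12x^\top K_0x)$ is the terminal value of a nonnegative local martingale started at $1$, so its mean is at most $1$. With $t=\langle\bar b,x\rangle$, the expectation in the second claim is therefore at most $e^{t-t^2/6}$. Finally, $e^{t-t^2/6}\le1+t+t^2/3$, because $\log(1+t+t^2/3)-t+t^2/6$ vanishes at $0$ and has derivative $t^3/(9+9t+3t^2)$. ∎

### B.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $c$ be a subgradient of $\mathcal H$ at $0$. Then $\mathcal H(b)\ge\langle b,c\rangle$, and so
$$\mathcal E(\vartheta)\ge\mathbb Ee^{\langle G,c-\vartheta\rangle}=e^{|c-\vartheta|^2/2}.$$
Thus the objective in (1) is at most $0$ at $c$. Since $\mathcal H$ is Lipschitz, $\mathcal E$ is finite, and the objective is lower semicontinuous and strongly convex. Hence it has a unique minimizer, where its value is also at most $0$. ∎

*Proof of Proposition 2.* For $J\ge0$, the map $z\mapsto\log(e^z+J)$ is convex and $1$-Lipschitz. So the expression in (2) is jointly convex in $(b,M)$ and Lipschitz in $b$ with constant $\sum_i|\psi_i|$. Its supremum over $N$ is finite by the Gibbs inequality. At $b=0$, choosing $N=M$ and applying Lemma 2 with $u=\frac k2\psi_i^\top M\psi_i$ shows that this supremum is nonnegative. Taking the infimum over $M$ preserves convexity and the Lipschitz bound. ∎

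**Lemma 2.** *Let $(k,\alpha)$ be $(2,1)$ or $(1,\frac76)$, and let $\xi=\chi_k^2/k$. Then $\mathbb E\log(e^{-u}+\alpha u\xi)\ge0$ for all $u\ge0$.*

*Proof.* Let $\varphi(s)=\mathbb E\log(1+s\xi)$. It suffices to prove $se^{-\varphi(s)}\le\alpha\varphi(s)$ for $s>0$. Indeed, at $s=\alpha ue^u$ this reads $ue^u\le\varphi e^\varphi$, so $\varphi\ge u$, which is the claim.

For $k=2$, the variable $\xi$ is standard exponential. Integration by parts and Jensen's inequality give
$$\varphi(s)=s\,\mathbb E(1+s\xi)^{-1}\ge se^{-\varphi(s)} .$$

For $k=1$, let $R(z)=e^{z^2/2}\int_z^\infty e^{-x^2/2}dx$ be the Mills ratio. We use the standard identity $\mathbb E(1+s\xi)^{-1}=zR(z)$ with $z=s^{-1/2}$, and Sampford's bound $R(z)<4/(3z+\sqrt{z^2+8})$ for $z>0$ [19]. Writing $s=t(1+t)/(1-t)^2$ with $t\in(0,1)$, they give
$$s\varphi'(s)=1-zR(z)\ge t .$$
Integration yields
$$\varphi(s)\ge-2\log(1-t)-\log(1+t)\ge t+\tfrac32t^2+\tfrac13t^3+\tfrac34t^4+\tfrac15t^5+\tfrac12t^6 .$$
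The first of these inequalities also gives $se^{-\varphi(s)}\le t(1+t)^2$. Therefore
$$\frac{\frac76\varphi(s)-se^{-\varphi(s)}}t\ge\tfrac16-\tfrac14t-\tfrac{11}{18}t^2+\tfrac78t^3+\tfrac7{30}t^4+\tfrac7{12}t^5 .$$
The tangents to $t^2,t^3,t^4$ at $t=\frac12$ give
$$t^3\ge t^2-\tfrac14t,\qquad t^4\ge\tfrac34t^2-\tfrac14t,\qquad t^5\ge\tfrac12t^2-\tfrac3{16}t .$$
Hence the polynomial is at least $\frac16-0.64\,t+0.73\,t^2$, which is positive because its discriminant is negative. ∎

### B.3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Take $1/\lambda=v+\max\{f/(2\sqrt L),2v\}$, so that $\lambda v\le\frac13$. We combine Theorem 1 with Markov's inequality and $-\log(1-t)\le t+\frac{t^2}{2(1-t)}$. With probability at least $1-\delta$,
$$n|\hat\mu-\mu|^2\le\operatorname{tr}\Sigma+\frac{f^2}{2(1/\lambda-v)}+\frac{2L}\lambda\le\operatorname{tr}\Sigma+f\sqrt L+2vL+\max\{f\sqrt L,4vL\}.\qquad∎$$

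*Proof of Theorem 2.* Let $n_0=\lceil\sqrt{nL}\rceil$, so that $n_0/n\to0$ and $L/n_0\to0$. By [2], the first $n_0$ observations give an estimate $\mu_0$ such that, with probability at least $1-\delta/2$,
$$|\mu_0-\mu|^2\le\rho:=C_0(d+L)/n_0,$$
where $C_0$ is universal. We subtract $\mu_0$ from the other observations and apply Rob-Mean at level $\delta/2$. Conditionally on such a $\mu_0$, their second-moment matrix satisfies
$$\|\Sigma\|\le1+\rho,\qquad\|\Sigma\|_F\le\sqrt d+\rho,\qquad\operatorname{tr}\Sigma\le d+\rho .$$

If $\kappa=0$, then $\rho L=o(d)$. Corollary 1 gives $n(R^\star)^2\le(1+o(1))d$, as required.

If $\kappa>0$, then $\rho\to0$ and $L\to\infty$. Fix $\beta\in(0,1)$ and use $\lambda=\beta/(1+\rho)$. Theorem 1 and Markov's inequality give
$$n(R^\star)^2\le(1+o(1))\,\frac{d\,g(\beta)+2L}\beta,\tag{6}$$
where $g$ is any of
$$g_a(\beta)=-\log(1-\beta)\ \ (\beta\le\tfrac13),\qquad g_b(\beta)=-\log(1-\tfrac76\beta)\ \ (\beta<\tfrac67),\qquad g_c(\beta)=-2\log(1-\beta).$$

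For $\kappa=\infty$, use $g_c$ and let $\beta\uparrow1$. For $\kappa<\infty$, write $y=y(\kappa)$. If $\kappa\le\kappa_0$, then $\beta=1-1/y\le\frac13$, and $g_a$ makes the right side of (6) equal to $(1+o(1))\,dy$. In general, $g_b$ with $\beta=\frac67(1-1/y)$ gives $(1+o(1))\frac76dy$. This proves items 1 and 2.

For item 3, let $\tau=\sqrt{2\kappa}$ and $\beta=\tau/(1+\tau)$. Since $(\tau+2\kappa)/\beta=(1+\tau)^2$, it suffices to find a choice with $g(\beta)<\tau$.

- If $\tau\le\frac12$, then $g_a=\log(1+\tau)<\tau$.
- If $\tau\ge3$, then $g_c=2\log(1+\tau)<\tau$.
- If $\frac12\le\tau\le3$, then $g_b=\log\frac{1+\tau}{1-\tau/6}<\tau$, because the cubic Taylor bound for $e^\tau$ gives
$$\Big(1-\frac\tau6\Big)e^\tau-1-\tau>\frac{\tau(2\tau-1)}6+\frac{\tau^3(3-\tau)}{36}\ge0 .\qquad∎$$

### B.4 Proof of Theorem 3

We add rare jumps to the end of a Gaussian sequence, with signs that depend on the error accumulated so far. We then apply a change of measure.

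Let $m=y(\kappa)$, $\lambda=1-1/m$ and $\tau=m-1$. Let $\gamma$ and $q_0$ be the densities of $N(0,1)$ and $N(0,m)$. The function $\ell(t)=\frac12(t-1-\log t)$ satisfies
$$\ell(m)=\mathrm{KL}(q_0\|\gamma)=\kappa,\qquad\ell'(m)=\tfrac\lambda2,\qquad\tfrac\lambda2m-\ell(m)=\tfrac12\log m .$$

**A tilted density.** Let $\phi(z)=\frac12\sin(\sqrt{3/\tau}\,z)$ and $s=\frac12e^{-3/(2\lambda)}$. Gaussian integration gives $\lambda\,\mathbb E_{q_0}[z\phi(z)]=\sqrt{3\tau}\,s$ and, with $t=\sqrt\tau\,c$,
$$J(c):=\mathbb E_{q_0}\big[(1+\phi(z))\,e^{-\lambda cz+\lambda c^2/2}\big]=e^{t^2/2}\big(1-s\sin(\sqrt3\,t)\big).$$
For $0<t<\pi/\sqrt3$, the inequality $\sin x\le xe^{-x^2/6}$ on $[0,\pi]$ gives
$$J\ge e^{t^2/2}-\sqrt3\,st>1-\tfrac32s^2 .$$
For all other $t$, we have $J\ge1$. So the minimum $r=J(c^*)$ satisfies $r>1-\frac32s^2$.

Define the density $q_1(z)=q_0(z)(1+\phi(z))e^{-\lambda c^*z+\lambda c^{*2}/2}/r$. Its mean is $c^*$, because $J'(c^*)=0$. Taking the $q_1$-expectation of $\log(q_1/\gamma)$ gives
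$$\tfrac\lambda2\operatorname{Var}(q_1)-\mathrm{KL}(q_1\|\gamma)+\mathbb E_{q_1}\log(1+\phi)=\tfrac12\log m+\log r .\tag{7}$$

**One coordinate.** Let $j=-s\sqrt{3/\tau}$. We will choose a small $\varepsilon$ with $1/\varepsilon\in\mathbb N$, and then a small $p>0$. We may assume that $\varepsilon n$ is an integer, since rounding $n$ up only helps the estimator and changes $n$ by a factor $1+o(1)$.

The first $(1-\varepsilon)n$ observations are i.i.d. $N(\mu,1)$. Let $z_1$ be the sum of their errors divided by $\sqrt n$. Given these observations, the remaining ones are i.i.d. of the form
$$X_i=\mu+\sqrt n\,\big(\zeta_i+j(N_i^+-N_i^-)\big),$$
with independent Gaussian $\zeta_i$ and Poisson $N_i^\pm$. Their parameters are chosen so that the respective sums are
$$z_2\sim N\big(-2pj\phi(z_1),\ \varepsilon-2pj^2\big),\qquad N^\pm\sim\mathrm{Poi}\big(p(1\pm\phi(z_1))\big).$$
Every observation has conditional mean $\mu$ and conditional variance $1$.

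Put $z=z_1+z_2$, $W=z_1-(1-\varepsilon)z$ and $U=(W,N^+,N^-)$. The sample can be simulated from $(\sqrt n\mu+z,\,U)$ and independent randomness, so we give this pair to the estimator. Let $P$ be the law of $(z,U)$, which does not depend on $\mu$ or $n$. At $p=0$, the variables $z\sim\gamma$ and $W\sim N(0,\varepsilon(1-\varepsilon))$ are independent.

**A change of measure.** Define a law $Q$ as follows. The pair $(N^+,N^-)$ equals $(0,0)$, $(1,0)$ or $(0,1)$ with probabilities $1-2pr$, $pr$ and $pr$. In these three cases, $z$ has density $q_0(z)$, $q_1(z)$ and $q_1(-z)$, respectively. Independently, $W\sim N(0,\varepsilon(1-\varepsilon))$. Then
$$m':=\mathbb E_Q\operatorname{Var}_Q(z\mid U)=(1-2pr)m+2pr\operatorname{Var}(q_1).$$

Under $P$, the log-density of $z_2$ given $z_1$ differs from its value at $p=0$ by
$$-2p\Big[j\phi(z_1)\frac{z_2}\varepsilon+\frac{j^2}2\Big(\frac{z_2^2}{\varepsilon^2}-\frac1\varepsilon\Big)\Big]+O_\varepsilon\big(p^2(1+z_2^2)\big).$$
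On the event of no jump, $Q$ is the Gaussian law at $p=0$ tilted by $e^{\lambda z^2/2}$. Integration by parts in $z_2$ shows that, under this law, the bracket has mean
$$j\lambda\,\mathbb E[z\phi(z_1)]+\tfrac12j^2\tau=-\tfrac32s^2+o_\varepsilon(1).$$
Here $o_\varepsilon(1)\to0$ as $\varepsilon\to0$, since $z_1-z\to0$. Adding the contribution of the Poisson counts, we obtain
$$\begin{aligned}
\mathrm{KL}(Q\|P)={}&(1-2pr)\big[\log(1-2pr)+\ell(m)\big]+2pr\big[\log r+\mathrm{KL}(q_1\|\gamma)-\mathbb E_{q_1}\log(1+\phi)\big]\\
&+2p\big[1-\tfrac32s^2+o_\varepsilon(1)\big]+O_\varepsilon(p^2).
\end{aligned}$$
By (7), it follows that
$$\Delta:=\tfrac\lambda2m'-\mathrm{KL}(Q\|P)-\tfrac12\log m=2p\big[r-1+\tfrac32s^2+o_\varepsilon(1)\big]+O_\varepsilon(p^2).$$
We fix $\varepsilon$, and then $p$, so that $\Delta>0$.

**Many coordinates.** Use independent copies of this construction in a fraction $h$ of the coordinates. In the others, use i.i.d. Gaussian data, and change the law of $z$ from $N(0,1)$ to $N(0,m'')$. Let $\mathbf P$ and $\mathbf Q$ be the resulting product laws.

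If $hm'+(1-h)m''=m$, the average divergence per coordinate is
$$h\,\mathrm{KL}(Q\|P)+(1-h)\ell(m'')=\kappa-h\Delta+O(h^2).$$
Fix a small $h>0$ and then increase $m''$ slightly. We obtain constants $\bar m>m$ and $\bar\kappa<\kappa$ such that $\mathrm{KL}(\mathbf Q\|\mathbf P)\le\bar\kappa d$ for large $d$. Moreover, by the law of large numbers, $\tilde z=z-\mathbb E_{\mathbf Q}[z\mid U]$ satisfies $|\tilde z|^2/d\to\bar m$ in $\mathbf Q$-probability.

Suppose that an estimator guarantees a radius $R$ with $nR^2\le\frac12(m+\bar m)d$, and include its randomness in $U$. Average its success probability over means in a large cube, and change variables to the observed value of $\sqrt n\mu+z$. Boundary terms vanish as the cube grows. Hence, for some value of this observation, the estimator defines a function $c(U)$ such that the event
$$\Omega=\{|z-c(U)|^2>nR^2\}$$
has $\mathbf P(\Omega)\le2\delta$.

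On the other hand, let $e$ be a unit vector along $\mathbb E_{\mathbf Q}[z\mid U]-c(U)$. Then
$$|z-c(U)|^2\ge|\tilde z|^2-\langle\tilde z,e\rangle^2 .$$
Given $U$, the coordinates of $\tilde z$ are independent and centered, with bounded variances. So the last term has bounded mean, and $\mathbf Q(\Omega)\to1$. The data-processing inequality now gives
$$\bar\kappa d\ge\mathrm{KL}(\mathbf Q\|\mathbf P)\ge\mathbf Q(\Omega)\log\frac1{\mathbf P(\Omega)}-\log2\ge(\kappa-o(1))d,$$
a contradiction for large $d$. Therefore $\liminf n(R^\star_{\rm mart})^2/d\ge\frac12(m+\bar m)>y(\kappa)$. ∎
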